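\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\MS}{\mathcal{M}(S)}
\newcommand{\LS}{\mathcal{L}(S)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}
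\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\subreg}{\operatorname{subreg}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\sri}{\operatorname{sri}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\Limsup}{\operatorname*{Lim\,sup}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}
\newcommand{\lr}[1]{\left(#1\right)}

\begin{document}

\title{Propagation of Metric Subregularity between Zeros of Monotone Operators and Linear Convergence of Generalized Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine what metric subregularity of a maximally monotone operator at some of its zeros implies at the others. It passes from $\bar{x}$ to $z$, for every operator with a given zero set $S$, exactly when the normal directions of $S$ near $z$ all occur near $\bar{x}$. In finite dimensions, the nonempty sets on which it can fail are exactly the outer limits of sequences of exposed faces of $S$. Uniform subregularity on a bounded set $E$ of zeros guarantees linear convergence of generalized proximal point algorithms from every initial point if and only if $S$ is the sum of the closed convex hull of $E$ and the recession cone of $S$. We also prove a Harnack inequality for the modulus of subregularity, with the best constant for each zero set.
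\end{abstract}

\section{Introduction}\label{sec:intro}

In all that follows,
\begin{align*}
\text{$S$ is a nonempty closed convex subset of a real Hilbert space $\HH$,}
\end{align*}
and $\MS$ is the class of maximally monotone operators $A:\HH\to2^{\HH}$ with $\zer A=S$. Given $A\in\MS$ and $x_0\in\HH$, the \emph{generalized proximal point algorithm} (see \cite{EB1992,Ouyang2022,Rockafellar1976}) seeks a point of $S$ through the recursion
\begin{align}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+\eta_ke_k,
\end{align}
where $\J_{c_kA}:=(\Id+c_kA)^{-1}$, $c_k>0$, $\lambda_k\in[0,2]$, $\eta_k\geq0$, and $e_k\in\HH$.

The usual hypothesis for the linear convergence of \eqref{eq:GPPA} is metric subregularity of $A$ at a zero $\bar{x}$. It is accompanied by the assumption that the iterates start near $\bar{x}$ or converge to $\bar{x}$; see \cite{Leventhal2009,ShenPan2016}, \cite[Theorems~5.6 and~5.12]{Ouyang2022}, and the recent work \cite{Alcantara2026}. If $S$ is not a singleton, however, the limit is not known in advance. One can avoid the difficulty by assuming an error bound on all bounded sets \cite{BNP2015}, or by using special structure such as strict complementarity in conic programming \cite{DLY2026}. In contrast, Ouyang \cite[Proposition~5.8]{Ouyang2022} assumes subregularity at one prescribed zero and places no restriction on $x_0$. For such a statement to hold, regularity at one zero has to carry information about the others.

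\emph{Our aim is to find out exactly how metric subregularity propagates between the zeros of a maximally monotone operator, and hence at which zeros it must be checked in order to obtain linear convergence from every initial point.}

The answers depend only on the geometry of $S$. We prove the following.
\begin{itemize}
\item[\textbf{R1:}] Subregularity at $\bar{x}$ implies subregularity at $z$ for every $A\in\MS$ if and only if, for each neighborhood $U$ of $\bar{x}$, all normal vectors to $S$ at points sufficiently close to $z$ are also normal at some point of $U$ (Theorem~\ref{thm:criterion}).
\item[\textbf{R2:}] In finite dimensions, a nonempty set is the set of zeros at which some $A\in\MS$ fails to be subregular if and only if it is the outer limit of a sequence of exposed faces of $S$ (Theorem~\ref{thm:locus}).
\item[\textbf{R3:}] Uniform subregularity on a bounded set $E\subseteq S$ guarantees linear convergence of \eqref{eq:GPPA} from every initial point if and only if $S=\cconv E+\rec S$ (Theorem~\ref{thm:global}). Thus one zero $\bar{x}$ suffices exactly when $S-\bar{x}$ is a cone.
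\item[\textbf{R4:}] At two relative interior points of $S$ whose Hilbert distance is $\log K$, the moduli of subregularity differ by a factor of at most $(\sqrt{K}+\sqrt{K-1})^2$. Unless the points are interior to $S$, this factor is attained (Theorem~\ref{thm:harnack}).
\end{itemize}
The closest earlier results that we know are those of Zheng and Ng \cite{ZhengNg2007} on multifunctions with convex graph. We compare them with ours in Remark~\ref{rem:compare}.

Section~\ref{sec:prelim} contains definitions and two geometric lemmas. In Section~\ref{sec:transfer} we transfer error bounds from one part of $S$ to another, with explicit constants. Section~\ref{sec:fail} constructs operators showing that no further transfer is possible, and Section~\ref{sec:GPPA} treats the algorithm. Section~\ref{sec:conclusion} lists some remaining questions.

Our notation mostly follows \cite{BC2017}. We write $\NN:=\{0,1,2,\ldots\}$, $B[x;\rho]$ for a closed ball, $\Pro_S$ for the projector onto $S$, and $\dist(x,C)$ for the distance from $x$ to $C$, with $\dist(x,\varnothing)=\infty$. The recession cone and the set of extreme points of $S$ are $\rec S$ and $\ext S$. The interior of $S$ relative to its closed affine hull is $\sri S$. For $p\in S$, the normal cone is $N_Sp:=\{n\in\HH:(\forall y\in S)\ \innp{n,y-p}\leq0\}$. For nonempty sets $U$ and $E$ in $\HH$ and $\delta>0$, we put
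\begin{align*}
N_S(U):=\bigcup_{p\in U\cap S}N_Sp,\qquad E_\delta:=E+B[0;\delta],\qquad R_E(x):=\sup_{v\in E}\norm{x-v}.
\end{align*}
A sequence $(x_k)_{k\in\NN}$ \emph{converges $R$-linearly} to $\hat{x}$ if $\limsup_k\norm{x_k-\hat{x}}^{1/k}<1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone operators and error bounds}

\begin{fact}\label{fact:monotone}{\rm\cite[Chapters~20, 21, and~23]{BC2017}}
\begin{enumerate}
\item If $A$ is maximally monotone and $\gamma>0$, then $\zer A$ is closed and convex, and $\J_{\gamma A}:\HH\to\HH$ is firmly nonexpansive with fixed point set $\zer A$. Moreover, $(x-\J_{\gamma A}x)/\gamma\in A(\J_{\gamma A}x)$ for every $x\in\HH$.
\item A continuous monotone operator $\HH\to\HH$ is maximally monotone.
\item A monotone operator $G$ with nonempty graph has a maximally monotone extension whose domain lies in $\cconv\dom G$.
\end{enumerate}
\end{fact}

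\begin{definition}\label{def:subreg}
Let $A\in\MS$. We say that $A$ has an \emph{error bound with constant $\kappa>0$ on $U\subseteq\HH$} if
\begin{align*}
(\forall x\in U)\quad\dist(x,S)\leq\kappa\dist(0,Ax).
\end{align*}
As in \cite{DR2014}, $A$ is (\emph{metrically}) \emph{subregular at $z\in S$} if it has an error bound on a neighborhood of $z$. The infimum of the corresponding constants is the \emph{modulus} $\subreg(A;z)\in[0,\infty]$. We call $A$ \emph{uniformly subregular on} a nonempty set $E\subseteq S$ if it has an error bound on $E_\delta$ for some $\delta>0$.
\end{definition}

The zeros at which $A$ is subregular form a relatively open subset of $S$. If $E$ is compact, a finite covering shows that uniform subregularity on $E$ is the same as subregularity at each point of $E$.

\subsection{Normal cones and affine functions}

Let $x\in\HH$. Since $x-\Pro_Sx\in N_S(\Pro_Sx)$, we have $\innp{x-\Pro_Sx,x'-\Pro_Sx}\leq\dist(x,S)\dist(x',S)$ for every $x'\in\HH$. Equivalently,
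\begin{align}\label{eq:distance}
(\forall x\in\HH)(\forall x'\in\HH)\quad\innp{x-\Pro_Sx,x-x'}\geq\dist(x,S)\lr{\dist(x,S)-\dist(x',S)}.
\end{align}

\begin{definition}
Let $\LS$ be the set of continuous affine functions $\ell:\HH\to\RR$ that are nonnegative on $S$. For a nonempty set $E\subseteq S$ and $z\in S$, let $M(E,z)$ be the least real number $M$ such that
\begin{align*}
(\forall\ell\in\LS)\quad\inf\ell(E)\leq M\ell(z),
\end{align*}
and set $M(E,z):=\infty$ if there is none. We abbreviate $M(\{y\},z)$ to $M(y,z)$.
\end{definition}

Constant functions show that $M(E,z)\geq1$. A point lies in $S$ if and only if all members of $\LS$ are nonnegative there. Hence, for $y$ and $z$ in $S$,
\begin{align}\label{eq:Mpoints}
(\forall t>1)\quad M(y,z)\leq t\quad\Leftrightarrow\quad z+\frac{z-y}{t-1}\in S.
\end{align}

The proof of the next lemma is a Hilbert space form of the perturbation argument of Br{\o}ndsted and Rockafellar \cite{BR1965}.

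\begin{lemma}\label{lem:normals}
Let $E\subseteq S$ be nonempty and bounded, let $z\in S$, and let $\rho>0$. If $N_S(B[z;\rho])\subseteq N_S(E)$, then $M(E,z)\leq1+R_E(z)/\rho$.
\end{lemma}

\begin{proof}
Let $\ell\in\LS$ and set $u:=\nabla\ell$. We first find $n\in N_S(B[z;\rho])$ with $\norm{u+n}\leq\ell(z)/\rho$. If $\ell(z)=0$, take $n:=-u\in N_Sz$. Otherwise set
\begin{align*}
t:=\rho^2/\ell(z),\qquad p:=\Pro_S(z-tu),\qquad n:=(z-p)/t-u\in N_Sp.
\end{align*}
The inequality $\innp{n,z-p}\leq0$ gives $\norm{z-p}^2\leq t(\ell(z)-\ell(p))\leq\rho^2$. So $p\in B[z;\rho]$ and $\norm{u+n}\leq\rho/t=\ell(z)/\rho$.

By hypothesis, $n\in N_Sv$ for some $v\in E$. Then $\innp{n,v-z}\geq0$, and therefore
\begin{align*}
\ell(v)-\ell(z)=\innp{u,v-z}\leq\innp{u+n,v-z}\leq\ell(z)R_E(z)/\rho.
\end{align*}
This is the required bound.
\end{proof}

\begin{lemma}\label{lem:core}
Let $E\subseteq S$ be nonempty and bounded, and set $C:=\cconv E+\rec S$.
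\begin{enumerate}
\item If $S=C$, then $M(E,z)=1$ for every $z\in S$.
\item If $S\neq C$, then there exist $p\in S$ and a unit vector $n\in N_Sp$ such that $\inf_{v\in E}\innp{n,p-v}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Write $z=y+d$ with $y\in\cconv E$ and $d\in\rec S$. Each $\ell\in\LS$ is bounded below on $y+\RR_+d$, so $\ell(z)\geq\ell(y)\geq\inf\ell(E)$.

(ii): The set $C$ is a convex subset of $S$, and it is closed because $\cconv E$ is weakly compact. Choose $z\in S\smallsetminus C$ and $u\in\HH$ with $\sup_{y\in C}\innp{u,y}<\innp{u,z}$. Then $\innp{u,\cdot}\leq0$ on $\rec S$. For $j\geq1$, set
\begin{align*}
p_j:=\Pro_S(z+ju),\qquad d_j:=(p_j-z)/j,\qquad n_j:=u-d_j\in N_Sp_j.
\end{align*}
From $\innp{n_j,z-p_j}\leq0$ we get $\norm{d_j}^2\leq\innp{u,d_j}$. Thus $(d_j)_{j\geq1}$ is bounded, and along a subsequence it converges weakly to some $d$. Since $z+sd_j\in S$ for $0\leq s\leq j$, we have $d\in\rec S$. Along this subsequence, $\limsup_j\norm{d_j}^2\leq\innp{u,d}\leq0$, that is, $n_j\to u$. As $E$ is bounded, some $j$ satisfies
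\begin{align*}
\sup_{v\in E}\innp{n_j,v}<\innp{n_j,z}\leq\innp{n_j,p_j}.
\end{align*}
In particular $n_j\neq0$, and we take $p:=p_j$ and $n:=n_j/\norm{n_j}$.
\end{proof}

\section{Transfer of Error Bounds}\label{sec:transfer}

The basic step is to contract a point of $\gra A$ towards $(v,0)$, where $v$ is a zero, and to return to the graph by a resolvent. The first estimate below is an instance of the transportation formula and the Br{\o}ndsted--Rockafellar property for enlargements of monotone operators \cite{BSS1999,BS1999}. We give a direct proof.

\begin{lemma}\label{lem:contract}
Let $A\in\MS$, $(x,w)\in\gra A$, $v\in S$, $\theta\in\left]0,1\right]$, and $\kappa>0$. Define
\begin{align*}
p:=v+\theta(x-v),\qquad q:=\J_{\kappa A}(p+\kappa\theta w),\qquad\varepsilon:=\theta(1-\theta)\innp{w,x-v}.
\end{align*}
\begin{enumerate}
\item We have $\norm{q-p}^2\leq\kappa\varepsilon$ and $\norm{q-v}\leq\theta\lr{\norm{x-v}+\kappa\norm{w}}$.
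\item If $\dist(q,S)\leq\kappa\dist(0,Aq)$, then $\dist(p,S)\leq\kappa\theta\norm{w}+2\sqrt{\kappa\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w':=\theta w+(p-q)/\kappa$, so that $w'\in Aq$.

(i): By monotonicity and the identity $x-p=(1-\theta)(x-v)$,
\begin{align*}
0\leq\theta\innp{w'-w,q-x}+(1-\theta)\innp{w',q-v}=\innp{w'-\theta w,q-p}+\theta\innp{w,x-p}=\varepsilon-\frac{\norm{q-p}^2}{\kappa}.
\end{align*}
The second estimate holds because $\J_{\kappa A}$ is nonexpansive and fixes $v$.

(ii): We have $\dist(p,S)\leq\norm{p-q}+\kappa\norm{w'}\leq\kappa\theta\norm{w}+2\norm{p-q}$. Now use (i).
\end{proof}

In the next proof the center $v$ is chosen according to the residual $w$. This is why the estimate does not depend on the dimension.

\begin{theorem}\label{thm:transfer}
Let $A\in\MS$, let $E\subseteq S$ be nonempty and bounded, and suppose that $A$ has an error bound with constant $\kappa$ on $E_\delta$. Let $x\in\HH$ satisfy $M(E,\Pro_Sx)<\infty$. Then
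\begin{align}\label{eq:transfer}
\dist(x,S)\leq\kappa\max\left\{1,\ \frac{4M(E,\Pro_Sx)R_E(x)}{\delta}-1\right\}\dist(0,Ax).
\end{align}
\end{theorem}

\begin{proof}
We may assume that $Ax\neq\varnothing$. Let $w\in Ax$ and write
\begin{align*}
z:=\Pro_Sx,\qquad r:=\norm{x-z},\qquad m:=\kappa\norm{w},\qquad M:=M(E,z),\qquad R:=R_E(x).
\end{align*}
It suffices to show that $r>m$ implies $r+m\leq4MRm/\delta$. So let $r>m$ and set $n:=(x-z)/r$.

The functions $\phi:=\innp{w,x-\cdot}$ and $\psi:=\innp{n,z-\cdot}$ belong to $\LS$, the first by the monotonicity of $A$. They satisfy $\phi(z)\leq r\norm{w}$ and $\psi(z)=0$. For each $j\geq1$, the definition of $M$ applied to $\phi+j\psi$ provides $v_j\in E$ such that
\begin{align*}
\phi(v_j)+j\psi(v_j)\leq Mr\norm{w}+1/j.
\end{align*}
Consequently, $\psi(v_j)\to0$ and $\limsup_j\kappa\phi(v_j)\leq Mrm$.

Set $\theta:=\min\{1,\delta/(R+m)\}$, and let $p_j$ and $q_j$ be the points of Lemma~\ref{lem:contract} for $v=v_j$. By part (i) of that lemma, $q_j\in B[v_j;\delta]\subseteq E_\delta$, so part (ii) applies. Since $n$ is a unit normal to $S$ at $z$, we obtain
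\begin{align*}
\theta r-(1-\theta)\psi(v_j)=\innp{n,p_j-z}\leq\dist(p_j,S)\leq\theta m+2\sqrt{\theta(1-\theta)\kappa\phi(v_j)}.
\end{align*}
Letting $j\to\infty$ yields $0<\theta(r-m)\leq2\sqrt{\theta(1-\theta)Mrm}$. Hence $\theta<1$ and $(r-m)^2\leq4Mrm(1/\theta-1)$. Adding $4rm\leq4Mrm$ and using $r\leq R$, we arrive at
\begin{align*}
(r+m)^2\leq\frac{4Mrm}{\theta}=\frac{4Mm}{\delta}\,r(R+m)\leq\frac{4Mm}{\delta}\,R(r+m).
\end{align*}
Division by $r+m$ finishes the proof.
\end{proof}

On $\sri S$ the best possible comparison of moduli can be found. For $z$ and $z'$ in $\sri S$ and for $K\geq1$, define
\begin{align*}
K(z,z'):=M(z',z)M(z,z')\qquad\text{and}\qquad\Lambda(K):=\lr{\sqrt{K}+\sqrt{K-1}}^2.
\end{align*}
By \eqref{eq:Mpoints}, $K(z,z')$ is finite. If $z\neq z'$ and the line through these points meets $S$ in a segment $[a,b]$, with $a,z,z',b$ in this order, then
\begin{align*}
K(z,z')=\frac{\norm{z'-a}}{\norm{z-a}}\cdot\frac{\norm{z-b}}{\norm{z'-b}}.
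\end{align*}
An endpoint at infinity contributes the factor $1$. Thus $\log K$ is Hilbert's projective pseudometric on $\sri S$.

\begin{theorem}\label{thm:harnack}
Let $z$ and $z'$ be in $\sri S$, set $K:=K(z,z')$, and let $V$ be the closed affine hull of $S$.
\begin{enumerate}
\item Every $A\in\MS$ satisfies $\subreg(A;z)\leq\Lambda(K)\subreg(A;z')$.
\item If $V\neq\HH$, then some $A\in\MS$ satisfies $\subreg(A;z)=1$ and $\subreg(A;z')=1/\Lambda(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha:=M(z',z)$ and $\beta:=M(z,z')$, so that $K=\alpha\beta$.

(i): We may assume that $\subreg(A;z')<\infty$. Fix $\kappa>\subreg(A;z')$ and $t>\beta$. Let $(x_j,w_j)_{j\in\NN}$ be a sequence in $\gra A$ such that $x_j\to z$ and
\begin{align*}
r_j:=\dist(x_j,S)>m_j:=\kappa\norm{w_j}.
\end{align*}
Then $m_j>0$ and $w_j\to0$. We shall prove that $\limsup_jr_j/m_j\leq\Lambda(t\alpha)$. Since $\Lambda\geq1$, this gives $\subreg(A;z)\leq\kappa\Lambda(t\alpha)$, and (i) follows on letting $t\downarrow\beta$ and $\kappa\downarrow\subreg(A;z')$.

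Choose $\rho>0$ with $V\cap B[z;2\rho]\subseteq S$. For large $j$, the point $z_j:=\Pro_Vx_j$ lies in $S\cap B[z;\rho]$, so $r_j=\norm{x_j-z_j}=\dist(x_j,V)$. Moreover, \eqref{eq:Mpoints} gives $M(z,z_j)\leq\tau_j:=1+\norm{z_j-z}/\rho$, and $\tau_j\to1$.

By \eqref{eq:Mpoints} again, $v:=(tz'-z)/(t-1)\in S$. Since $\phi_j:=\innp{w_j,x_j-\cdot}\in\LS$,
\begin{align}\label{eq:phiv}
(t-1)\phi_j(v)=t\phi_j(z')-\phi_j(z)\leq(t\alpha-1)\phi_j(z)\leq(t\alpha-1)\tau_j\phi_j(z_j)\leq(t\alpha-1)\tau_jr_j\norm{w_j}.
\end{align}
Apply Lemma~\ref{lem:contract} to $(x_j,w_j)$, $v$, and $\theta:=1/t$, and call the resulting objects $p_j$, $q_j$, and $\varepsilon_j$. As $\theta(1-\theta)=\theta^2(t-1)$, inequality \eqref{eq:phiv} says that $\kappa\varepsilon_j\leq\theta^2(t\alpha-1)\tau_jr_jm_j$. In particular $\varepsilon_j\to0$. Also $p_j\to v+\theta(z-v)=z'$, and so $q_j\to z'$. Hence Lemma~\ref{lem:contract}(ii) applies for large $j$. Combining it with $\dist(p_j,S)\geq\dist(p_j,V)=\theta r_j$, we get
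\begin{align*}
\sqrt{r_j/m_j}-\sqrt{m_j/r_j}\leq2\sqrt{(t\alpha-1)\tau_j}.
\end{align*}
Therefore $\limsup_j\sqrt{r_j/m_j}\leq\sqrt{t\alpha}+\sqrt{t\alpha-1}$, as required.

(ii): If $K=1$, take $A:=\Id-\Pro_S$. Assume that $K>1$ and define $T>0$ by $\cosh T=\sqrt{K}$, so that $\mathrm{e}^{2T}=\Lambda(K)$.

\emph{Step 1: A family of affine functions.} There is $g\in\LS$ with $g(z)=1$ and $g(z')=\alpha$. If $\alpha=1$, take $g\equiv1$. If $\alpha>1$, then \eqref{eq:Mpoints} shows that $a:=z+(z-z')/(\alpha-1)\in S\smallsetminus\sri S$. A supporting hyperplane in $V$ then yields a member of $\LS$ that vanishes at $a$ and is positive on $\sri S$, and we normalize it at $z$. In the same way there is $h\in\LS$ with $h(z)=\cosh T$ and $h(z')=(\cosh T)/\beta$. Thus
\begin{align}\label{eq:gh}
h(z)=g(z)\cosh T\qquad\text{and}\qquad g(z')=h(z')\cosh T.
\end{align}
Set $W:=\{x\in\HH:g(x)>0\text{ and }h(x)>0\}$ and
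\begin{align*}
(\forall s\in[0,T])\quad\ell_s:=\sinh(T-s)\,g+\sinh(s)\,h.
\end{align*}
For $x\in W$, the function $s\mapsto\ell_s(x)$ is positive and equals its second derivative. It therefore has a unique minimizer $s(x)$ on $[0,T]$, which depends continuously on $x$. By \eqref{eq:gh}, $s(z)=0$ and $s(z')=T$. For $s=s(x)$ and any $s'\in[0,T]$, the optimality condition $(s'-s)\partial_s\ell_s(x)\geq0$ gives
\begin{align}\label{eq:cosh}
\ell_{s'}(x)=\cosh(s'-s)\,\ell_s(x)+\sinh(s'-s)\,\partial_s\ell_s(x)\geq\cosh(s'-s)\,\ell_s(x).
\end{align}

\emph{Step 2: A monotone operator on $W$.} Define the continuous operator $G:W\to\HH$ by
\begin{align*}
Gx:=\mathrm{e}^{2s}\lr{x-\Pro_Sx-\frac{r^2}{\ell_s(x)}\nabla\ell_s},\qquad\text{where }s=s(x)\text{ and }r=\dist(x,S).
\end{align*}
Let $x'\in W$, $s':=s(x')$, and $r':=\dist(x',S)$. By \eqref{eq:distance},
\begin{align}\label{eq:Ghalf}
\innp{Gx,x-x'}\geq\mathrm{e}^{2s}\lr{r^2\frac{\ell_s(x')}{\ell_s(x)}-rr'}.
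\end{align}
Add the same inequality with $x$ and $x'$ interchanged. The arithmetic-geometric mean inequality and \eqref{eq:cosh}, used at both points, give
\begin{align*}
\innp{Gx-Gx',x-x'}\geq2\mathrm{e}^{s+s'}rr'\lr{\sqrt{\frac{\ell_{s'}(x)\,\ell_s(x')}{\ell_s(x)\,\ell_{s'}(x')}}-\cosh(s'-s)}\geq0.
\end{align*}
So $G$ is monotone. Taking $x'=z$ in \eqref{eq:Ghalf} shows that $\zer G=S\cap W$.

\emph{Step 3: Extension.} By Fact~\ref{fact:monotone}(iii), $G$ has a maximally monotone extension $A$ with $\dom A\subseteq\overline{W}$. If $x\in W$ and $w\in Ax$, then $\innp{G(x+ty)-w,y}\geq0$ for every $y\in\HH$ and all small $t>0$. Hence $A=G$ on $W$. If $p\in S\cup\zer A$, then $g(p)\geq0$ and $h(p)\geq0$, so the segment $\left[z,p\right[$ lies in $W$. The closed convex sets $S$ and $\zer A$ contain $z$ and agree in $W$, and it follows that they are equal.

Finally, let $p\in S\cap W$. Since $V\neq\HH$, $p$ is a limit of points outside $S$, and $\norm{Gx}/\dist(x,S)\to\mathrm{e}^{2s(p)}$ as $x\to p$ with $x\notin S$. Thus $\subreg(A;p)=\mathrm{e}^{-2s(p)}$. The choices $p=z$ and $p=z'$ prove (ii).
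\end{proof}

\begin{remark}\label{rem:transfer}
\begin{enumerate}
\item If $V=\HH$, both moduli in Theorem~\ref{thm:harnack} vanish. If $S$ is an affine subspace, then $K\equiv1$, so the modulus has the same value at all zeros.

\item The constant $4$ in \eqref{eq:transfer} cannot be reduced. Take $S=\RR_+\times\{0\}\subseteq\RR^2$, $z=(R,0)$, and $z'=(\delta,0)$ with $0<\delta<R$. Then $K=R/\delta$. In the construction above we may take $g\equiv1$ and $h(\xi_1,\xi_2)=\xi_1(\cosh T)/R$, which gives
\begin{align*}
A(\xi_1,\xi_2)=\Lambda(K)\lr{-\xi_2^2/\xi_1,\ \xi_2}\qquad\text{for }0<\xi_1\leq\delta.
\end{align*}
Monotonicity, with $\xi_1\downarrow0$, shows that $A(0,\xi_2)=\varnothing$ for $\xi_2\neq0$. So $A$ has an error bound with constant $\kappa=1/\Lambda(K)$ on $B[0;\delta]$. Its modulus at $z$ is $\kappa\Lambda(K)\geq\kappa(4R/\delta-3)$. On the other hand, \eqref{eq:transfer} with $E=\{0\}$, for which $M(E,\cdot)\equiv1$, bounds this modulus by $\kappa(4R/\delta-1)$.

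\item In the simplest case $S=E=\{\bar{x}\}$, inequality \eqref{eq:transfer} gives $\norm{x-\bar{x}}\leq\kappa\norm{w}$ whenever $w\in Ax$ and $\norm{w}\leq\delta/(4\kappa)$. Hence $A^{-1}$ is Lipschitz continuous at $0$ in the sense of \cite{Rockafellar1976}, and the answer to \cite[Question~3.8]{Ouyang2022} is affirmative.
\end{enumerate}
\end{remark}

\section{Where Metric Subregularity Can Fail}\label{sec:fail}

\subsection{Auxiliary results}

We need monotone operators that degenerate where a given $\ell\in\LS$ vanishes. Our model is the saddle operator of the Lagrangian $(\xi,\mu)\mapsto\mu\xi^2/2$, for which $\mu=0$ is a critical multiplier in the sense of \cite{IS2015}. We replace $\xi$ by the distance to $S$ and $\mu$ by $\ell$, and add a term that keeps the operator monotone where $\ell<0$.

\begin{lemma}\label{lem:block}
Let $\ell\in\LS$ and $L:=\norm{\nabla\ell}$. Let $\varphi:\RR_+\to\RR_+$ be convex and continuously differentiable, with $\varphi(0)=\varphi'(0)=0$. Writing $r:=\dist(x,S)$, define $Gx:=0$ for $x\in S$ and
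\begin{align*}
Gx:=\lr{\ell(x)+Lr}\frac{\varphi'(r)}{r}(x-\Pro_Sx)-\varphi(r)\nabla\ell\qquad\text{for }x\notin S.
\end{align*}
Then $G$ is continuous and monotone on $\HH$, and for every $x\in\HH$,
\begin{align}
\innp{Gx,x-\Pro_Sx}&\geq\lr{\ell(\Pro_Sx)+Lr}\varphi(r),\label{eq:blocklower}\\
\norm{Gx}&\leq\lr{\ell(\Pro_Sx)+3Lr}\varphi'(r).\label{eq:blockupper}
\end{align}
\end{lemma}

\begin{proof}
We have $0\leq\ell(x)+Lr\leq\ell(\Pro_Sx)+2Lr$ and $0\leq\varphi(r)\leq r\varphi'(r)$. This proves \eqref{eq:blockupper}, and hence continuity at the points of $S$. Continuity elsewhere is clear.

Let $x'\in\HH$ and $r':=\dist(x',S)$. By \eqref{eq:distance} and the inequality $\varphi'(r)(r-r')\geq\varphi(r)-\varphi(r')$,
\begin{align*}
\innp{Gx,x-x'}&\geq\lr{\ell(x)+Lr}\lr{\varphi(r)-\varphi(r')}-\varphi(r)\lr{\ell(x)-\ell(x')}\\
&=\varphi(r)\ell(x')-\varphi(r')\ell(x)+Lr\lr{\varphi(r)-\varphi(r')}.
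\end{align*}
This also holds for $x\in S$, where the right-hand side is $-\varphi(r')\ell(x)\leq0$. The choice $x'=\Pro_Sx$ gives \eqref{eq:blocklower}. Interchanging $x$ and $x'$ and adding, we get
\begin{align*}
\innp{Gx-Gx',x-x'}\geq L(r-r')\lr{\varphi(r)-\varphi(r')}\geq0,
\end{align*}
because $\varphi$ is nondecreasing.
\end{proof}

We now superpose countably many such operators, assigning to each its own range of distances from $S$.

\begin{proposition}\label{prop:scales}
For every $j\in\NN$, let $z_j\in S$, let $n_j\in N_Sz_j$ be a unit vector, let $L_j>0$, and set $\ell_j:=L_j\innp{n_j,z_j-\cdot}$. Then there exist a continuous operator $A:\HH\to\HH$ in $\MS$ and positive numbers $a_j\downarrow0$ with the following properties.
\begin{enumerate}
\item $A$ is not subregular at any strong cluster point of $(z_j)_{j\in\NN}$.
\item If $x\in\HH$ and $k\in\NN$ satisfy $\dist(x,S)\leq a_k$ and $(\forall j\geq k)$ $\ell_j(\Pro_Sx)\geq1$, then $\dist(x,S)\leq2\norm{Ax}$.
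\end{enumerate}
\end{proposition}

\begin{proof}
Set $a_{-1}:=1$ and, for $i\in\NN$,
\begin{align*}
b_i:=1+3L_i+\max_{0\leq j\leq i}\ell_i(z_j),\qquad a_i:=\frac{a_{i-1}}{2^ib_i},\qquad\varphi_i(r):=\tfrac12(r-a_{i+1})_+^2-\tfrac12(r-a_i)_+^2,
\end{align*}
where $t_+:=\max\{t,0\}$. The sequence $(a_i)_{i\in\NN}$ decreases strictly to $0$. Each $\varphi_i'$ is continuous and nondecreasing, vanishes on $[0,a_{i+1}]$, and is bounded by $a_i$. Let $G_i$ be the operator of Lemma~\ref{lem:block} for $\ell_i$ and $\varphi_i$. By \eqref{eq:blockupper},
\begin{align*}
\norm{G_ix}\leq a_i\lr{\ell_i(z_0)+4L_i\norm{x-z_0}}\leq2^{-i}\lr{1+2\norm{x-z_0}}.
\end{align*}
So $A:=\sum_{i\in\NN}G_i$ converges uniformly on bounded sets. It is continuous and monotone, hence maximally monotone, and it vanishes on $S$. If $r:=\dist(x,S)>0$, then \eqref{eq:blocklower} yields
\begin{align}\label{eq:sumlower}
r\norm{Ax}\geq\sum_{i\in\NN}\lr{\ell_i(\Pro_Sx)+L_ir}\varphi_i(r)>0.
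\end{align}
Thus $A\in\MS$.

(i): Put $x_j:=z_j+a_jn_j$. Then $\Pro_Sx_j=z_j$ and $\dist(x_j,S)=a_j\leq1$. We estimate $G_ix_j$ by \eqref{eq:blockupper}.
\begin{itemize}
\item If $i<j$, then $\varphi_i'(a_j)=0$, so $G_ix_j=0$.
\item If $i=j$, then $\ell_j(z_j)=0$, so $\norm{G_jx_j}\leq3L_ja_j^2\leq2^{-j}a_j$.
\item If $i>j$, then $\norm{G_ix_j}\leq b_ia_i=2^{-i}a_{i-1}\leq2^{-i}a_j$.
\end{itemize}
Hence $\norm{Ax_j}\leq2^{1-j}\dist(x_j,S)$. Since $x_j-z_j\to0$, (i) follows.

(ii): For $r\leq a_k$ we have $\sum_{i\geq k}\varphi_i(r)=r^2/2$ by telescoping. All terms in \eqref{eq:sumlower} are nonnegative, so $r\norm{Ax}\geq r^2/2$.
\end{proof}

\subsection{Characterizations of propagation and failure}

The case $E=\{\bar{x}\}$ of the next theorem decides when subregularity at one zero implies subregularity at another.

\begin{theorem}\label{thm:criterion}
Let $E\subseteq S$ be nonempty and weakly compact, and let $z\in S$. The following are equivalent.
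\begin{enumerate}
\item Every $A\in\MS$ that is uniformly subregular on $E$ is subregular at $z$.
\item Every continuous $A:\HH\to\HH$ in $\MS$ that is uniformly subregular on $E$ is subregular at $z$.
\item $(\forall\delta>0)(\exists\rho>0)$ $N_S(B[z;\rho])\subseteq N_S(E_\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): This is immediate.

(ii)$\Rightarrow$(iii): Suppose that (iii) fails for some $\delta>0$. Then there are points $z_j\to z$ in $S$ and unit vectors $n_j\in N_Sz_j\smallsetminus N_S(E_\delta)$. The function $\innp{n_j,z_j-\cdot}$ is positive on $S\cap E_\delta$, since $n_j$ is normal to $S$ at every point of $S$ where it vanishes. As $S\cap E_\delta$ is weakly compact, there is $L_j>0$ such that $L_j\innp{n_j,z_j-\cdot}\geq1$ on $S\cap E_\delta$.

Take $A$ and $(a_j)_{j\in\NN}$ from Proposition~\ref{prop:scales}, and set $\delta':=\min\{\delta,a_0\}$. If $x\in E_{\delta'}$, then $\dist(x,S)\leq a_0$, and $\Pro_Sx\in S\cap E_\delta$ because $\Pro_S$ is nonexpansive. So $A$ has an error bound with constant $2$ on $E_{\delta'}$. But $A$ is not subregular at $z$, and hence (ii) fails.

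(iii)$\Rightarrow$(i): Choose $\delta>0$ such that $A$ has an error bound on $E_{2\delta}$, and set $C:=S\cap E_\delta$. Then $C$ is bounded and $C_\delta\subseteq E_{2\delta}$. By (iii), there is $\rho>0$ with $N_S(B[z;2\rho])\subseteq N_S(C)$. Put $R:=R_C(z)+\rho$ and let $x\in B[z;\rho]$. Then $\Pro_Sx\in B[z;\rho]$, so Lemma~\ref{lem:normals} gives $M(C,\Pro_Sx)\leq1+R/\rho$. Also $R_C(x)\leq R$. Theorem~\ref{thm:transfer}, applied to $C$, now provides an error bound on $B[z;\rho]$.
\end{proof}

For $A\in\MS$, write
\begin{align*}
\Sigma(A):=\{z\in S:A\text{ is not subregular at }z\}.
\end{align*}
This set is closed, and it is empty for $A=\Id-\Pro_S$. By an \emph{exposed face} of $S$ we mean a nonempty set of the form $\{p\in S:n\in N_Sp\}$ with $\norm{n}=1$. In particular, $S$ counts as an exposed face exactly when it lies in a closed hyperplane. The \emph{outer limit} of a sequence of sets is $\Limsup_kF_k:=\{y\in\HH:\liminf_k\dist(y,F_k)=0\}$.

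\begin{theorem}\label{thm:locus}
Suppose that $\HH$ is finite-dimensional, and let $Z\subseteq S$ be nonempty. The following are equivalent.
\begin{enumerate}
\item $Z=\Sigma(A)$ for some $A\in\MS$.
\item $Z=\Limsup_kF_k$ for some sequence $(F_k)_{k\geq1}$ of exposed faces of $S$.
\end{enumerate}
If they hold, the operator in {\rm(i)} can be chosen single-valued and continuous on $\HH$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Choose a sequence $(y_k)_{k\geq1}$ in $Z$ having every point of $Z$ as a cluster point, and consider the compact sets
\begin{align*}
C_k:=\{y\in S\cap B[0;k]:\dist(y,Z)\geq1/k\}.
\end{align*}
We claim that some exposed face $F_k$ meets $B[y_k;1/k]$ and misses $C_k$. If $C_k=\varnothing$, take an exposed face through $y_k$; one exists because $y_k\in\Sigma(A)$ is not an interior point of $S$. If $C_k\neq\varnothing$, then $A$ is uniformly subregular on $C_k$ but not subregular at $y_k$. By Theorem~\ref{thm:criterion}, there is a unit vector in $N_S(B[y_k;1/k])\smallsetminus N_S(C_k)$, and the face that it exposes proves the claim.

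The first property of $F_k$ gives $Z\subseteq\Limsup_kF_k$. If $y\in S\smallsetminus Z$, then a fixed neighborhood of $y$ in $S$ lies in $C_k$ for all large $k$, because $Z$ is closed. The second property then gives $y\notin\Limsup_kF_k$.

(ii)$\Rightarrow$(i): Let the unit vector $u_k$ expose $F_k$. For $p\in F_k$, the function $\psi_k:=\innp{u_k,p-\cdot}$ does not depend on $p$. It is positive on the compact set
\begin{align*}
Q_k:=\{y\in S\cap B[0;k]:\dist(y,F_k)\geq1/k\},
\end{align*}
so there is $\gamma_k>0$ with $\gamma_k\psi_k\geq1$ on $Q_k$. Choose a nonempty finite set $D_k\subseteq F_k$ such that every point of $F_k\cap B[0;k]$ is within $1/k$ of $D_k$. List all triples $(p,u_k,\gamma_k)$ with $p\in D_k$, in order of increasing $k$, as $(z_j,n_j,L_j)_{j\in\NN}$. Let $A$ be the continuous operator of Proposition~\ref{prop:scales}.

Every point of $Z$ is a cluster point of $(z_j)_{j\in\NN}$, so $Z\subseteq\Sigma(A)$. Now let $y\in S\smallsetminus Z$. There is $\rho>0$ such that $S\cap B[y;\rho]\subseteq Q_k$ for all large $k$. Hence there is $j_0$ such that $\ell_j\geq1$ on $S\cap B[y;\rho]$ for all $j\geq j_0$. By Proposition~\ref{prop:scales}(ii), $A$ has an error bound on $B[y;\min\{\rho,a_{j_0}\}]$. Thus $y\notin\Sigma(A)$.
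\end{proof}

\begin{corollary}\label{cor:polyhedral}
Let $S$ be a polyhedron in a finite-dimensional space. Then the sets $\Sigma(A)$ with $A\in\MS$ are precisely the unions of exposed faces of $S$, the empty union included.
\end{corollary}

\begin{proof}
There are finitely many exposed faces, and they are closed. So the outer limit of a sequence of them is the union of those that occur infinitely often.
\end{proof}

For general $S$, limits of faces are really needed.

\begin{example}\label{ex:cone}
Let $S\subseteq\RR^3$ be the convex hull of $(0,0,\pm1)$ and the circle of points $p_t:=(1-\cos t,\sin t,0)$. For $t\in\left]0,2\pi\right[$, the vector $n_t:=(-\cos t,\sin t,0)$ satisfies $\innp{n_t,p_{t'}}=\cos(t-t')-\cos t$ and is orthogonal to $(0,0,\pm1)$. It therefore exposes $\{p_t\}$. Since $p_t\to0$ as $t\downarrow0$, Theorem~\ref{thm:locus} gives $A\in\MS$ with $\Sigma(A)=\{0\}$. The origin is the midpoint of $(0,0,\pm1)$. So this operator is subregular at every extreme point of $S$, but not at every point of $S$.
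\end{example}

\section{Generalized Proximal Point Algorithms}\label{sec:GPPA}

We call a sequence generated by \eqref{eq:GPPA} \emph{admissible} if
\begin{align*}
c:=\inf_{k\in\NN}c_k>0,\qquad\nu:=\inf_{k\in\NN}\lambda_k(2-\lambda_k)>0,\qquad\sigma:=\sum_{k\in\NN}\eta_k\norm{e_k}<\infty,
\end{align*}
and $(\forall k\in\NN)$ $\norm{e_k}\leq\varepsilon_k\norm{x_k-x_{k+1}}$, where $\varepsilon_k\geq0$ and $\eta_k\varepsilon_k\to0$. These are the conditions on the parameters and errors in \cite[Proposition~5.8]{Ouyang2022}. The initial point is arbitrary.

The next lemma is the known passage from an error bound to a linear rate. Its proof follows \cite[Theorem~3.1]{ShenPan2016} and \cite[Theorem~3.4]{Ouyang2022}.

\begin{lemma}\label{lem:rate}
Let $A\in\MS$ and let $(x_k)_{k\in\NN}$ be admissible.
\begin{enumerate}
\item $(\forall v\in S)(\forall k\in\NN)$ $\norm{\J_{c_kA}x_k-v}\leq\norm{x_0-v}+\sigma$.
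\item If $A$ has an error bound with constant $\hat{\kappa}$ on $\{\J_{c_kA}x_k:k\in\NN\}$, then there is $\hat{x}\in S$ such that
\begin{align}\label{eq:rate}
\limsup_{k\to\infty}\norm{x_k-\hat{x}}^{1/k}\leq\mu:=\lr{1-\frac{\nu}{(1+\hat{\kappa}/c)^2}}^{1/2}<1.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_k:=x_{k+1}-\eta_ke_k$. Firm nonexpansiveness of the resolvent gives
\begin{align}\label{eq:fejer}
(\forall v\in S)\quad\norm{y_k-v}^2\leq\norm{x_k-v}^2-\lambda_k(2-\lambda_k)\norm{x_k-\J_{c_kA}x_k}^2.
\end{align}

(i): By \eqref{eq:fejer} and induction, $\norm{x_k-v}\leq\norm{x_0-v}+\sigma$. The resolvent does not increase the distance to $v$.

(ii): Set $d_k:=\dist(x_k,S)$. The error bound and Fact~\ref{fact:monotone}(i) imply that $d_k\leq(1+\hat{\kappa}/c)\norm{x_k-\J_{c_kA}x_k}$. With $v=\Pro_Sx_k$, \eqref{eq:fejer} then yields $\norm{y_k-\Pro_Sx_k}\leq\mu d_k$. Therefore
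\begin{align*}
\norm{x_{k+1}-\Pro_Sx_k}\leq\mu d_k+\eta_k\varepsilon_k\lr{d_k+\norm{x_{k+1}-\Pro_Sx_k}}.
\end{align*}
Let $\mu'\in\left]\mu,1\right[$. For all large $k$ we get $d_{k+1}\leq\norm{x_{k+1}-\Pro_Sx_k}\leq\mu'd_k$, and so $\norm{x_{k+1}-x_k}\leq2d_k$. Summing a geometric series shows that $(x_k)_{k\in\NN}$ converges to some $\hat{x}\in S$ with $\norm{x_k-\hat{x}}=O((\mu')^k)$.
\end{proof}

We can now say at which zeros subregularity has to be verified.

\begin{theorem}\label{thm:global}
Let $E\subseteq S$ be nonempty and bounded, and let $\mathcal{M}_E$ be the class of operators in $\MS$ that are uniformly subregular on $E$. The following are equivalent.
\begin{enumerate}
\item $S=\cconv E+\rec S$.
\item Every $A\in\mathcal{M}_E$ has an error bound on each bounded subset of $\HH$.
\item For every $A\in\mathcal{M}_E$, every admissible sequence converges $R$-linearly to a point of $S$.
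\item For every continuous $A:\HH\to\HH$ in $\mathcal{M}_E$ and every $x_0\in\HH$, the sequence given by $x_{k+1}=\J_Ax_k$ converges $R$-linearly.
\end{enumerate}
Moreover, suppose that {\rm(i)} holds and that $A\in\MS$ has an error bound with constant $\kappa$ on $E_\delta$. Then
\begin{align}\label{eq:global}
(\forall x\in\HH)\quad\dist(x,S)\leq\kappa\max\left\{1,\ \frac{4R_E(x)}{\delta}-1\right\}\dist(0,Ax),
\end{align}
and every admissible sequence satisfies \eqref{eq:rate} with $\hat{\kappa}=\kappa\max\{1,\,4(R_E(x_0)+\sigma)/\delta-1\}$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Lemma~\ref{lem:core}(i) and Theorem~\ref{thm:transfer} give \eqref{eq:global}, and $R_E$ is bounded on bounded sets. The last assertion of the theorem follows as well, since $R_E(\J_{c_kA}x_k)\leq R_E(x_0)+\sigma$ by Lemma~\ref{lem:rate}(i).

(ii)$\Rightarrow$(iii): Apply Lemma~\ref{lem:rate}.

(iii)$\Rightarrow$(iv): The sequence in (iv) is admissible.

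(iv)$\Rightarrow$(i): Suppose that (i) fails. By Lemma~\ref{lem:core}(ii), there are $p\in S$, a unit vector $n\in N_Sp$, and $\gamma>0$ such that $\ell:=\innp{n,p-\cdot}\geq2\gamma$ on $E$. Lemma~\ref{lem:block} with $\varphi(r)=r^2/2$ gives the continuous monotone operator
\begin{align*}
Ax:=\lr{\ell(x)+r}(x-\Pro_Sx)+\tfrac12r^2n,\qquad\text{where }r=\dist(x,S).
\end{align*}
By \eqref{eq:blocklower}, $\norm{Ax}\geq\frac12r(\ell(\Pro_Sx)+r)$. Hence $A\in\MS$. For $x\in E_\gamma$ we have $\ell(\Pro_Sx)\geq\gamma$, so $A$ has an error bound with constant $2/\gamma$ on $E_\gamma$. Thus $A\in\mathcal{M}_E$.

For $r\geq0$ we have $\Pro_S(p+rn)=p$ and $\ell(p+rn)=-r$, and therefore $A(p+rn)=\frac12r^2n$. Starting from $x_0:=p+n$, the iterates are $x_k=p+r_kn$, where $r_k>0$ and $r_{k+1}+\frac12r_{k+1}^2=r_k$. It follows that $r_k\downarrow0$ and
\begin{align*}
\frac{1}{r_{k+1}}-\frac{1}{r_k}=\frac{1}{2+r_{k+1}}\to\frac12.
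\end{align*}
So $k\norm{x_k-p}\to2$, and (iv) fails.
\end{proof}

\begin{corollary}\label{cor:tests}
The equivalent statements of Theorem~\ref{thm:global} hold
\begin{enumerate}
\item for $E=\{\bar{x}\}$ if and only if $S-\bar{x}$ is a cone;
\item for $E=\ext S$ whenever $S$ is bounded;
\item for a nonempty compact $E\subseteq S$ if and only if $\ext S\subseteq E$, provided that $\HH$ is finite-dimensional and $S$ contains no line.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): We have $S=\bar{x}+\rec S$ if and only if $S-\bar{x}$ is a cone.

(ii): Since $S$ is weakly compact, this follows from the Krein--Milman theorem.

(iii): By \cite[Theorem~18.5]{Rockafellar1970}, $S=\conv(\ext S)+\rec S$, which proves sufficiency. Conversely, let $S=\conv E+\rec S$, where $\conv E$ is closed because $E$ is compact. Write $z\in\ext S$ as $y+d$ with $y\in\conv E$ and $d\in\rec S$. As $z$ is the midpoint of $y$ and $y+2d$, we have $d=0$. Then $z$ is an extreme point of $\conv E$, and so $z\in E$.
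\end{proof}

\begin{remark}\label{rem:compare}
\begin{enumerate}
\item The first assertion of \cite[Proposition~5.8]{Ouyang2022} implies that, in $\RR^N$, subregularity at one zero $\bar{x}$ makes $\dist(x_k,S)$ decay geometrically for every admissible sequence. Its proof identifies the limit of the iterates with $\bar{x}$, which is justified when the zero is unique. Corollary~\ref{cor:tests}(i) and the proof of Theorem~\ref{thm:global} show that this geometric decay holds for all $A\in\MS$ subregular at $\bar{x}$ exactly when $S-\bar{x}$ is a cone. In that case it holds in every Hilbert space.

\item The results of \cite{Leventhal2009,ShenPan2016} and \cite[Theorems~5.6 and~5.12]{Ouyang2022} require the iterates to start near, or converge to, the zero at which subregularity is assumed. In Theorem~\ref{thm:global} the iterates may stay far from $E$, and strong convergence is part of the conclusion.

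\item If $T:\HH\to\HH$ is nonexpansive with fixed point set $S$, then $\Id-T\in\MS$. So Theorem~\ref{thm:global} reduces the bounded linear regularity assumed in \cite{BNP2015} to an error bound near $E$. When $S$ is a polytope, it is enough to check subregularity at its vertices. Example~\ref{ex:cone} shows that for other compact sets, uniformity over the extreme points cannot be dropped.

\item Zheng and Ng \cite{ZhengNg2007} introduced recession cores of convex sets, a generalization of the extreme boundary, and used them to obtain global metric subregularity for convex generalized equations. The idea of testing an error bound on a set that generates $S$ together with $\rec S$ should be credited to them. Their setting requires a convex graph, which a nonlinear monotone operator does not in general have.

\item The necessity of condition (i) in Theorem~\ref{thm:global} is not visible from convex minimization. Let $S=[0,1]^N$, and let $E$ consist of the two vertices $(0,\ldots,0)$ and $(1,\ldots,1)$. Let $f$ be proper, lower semicontinuous, and convex, with $\min f=0$ and $\partial f\in\mathcal{M}_E$. Subregularity of $\partial f$ at a minimizer implies quadratic growth near it \cite{AG2014}, so $f\geq\gamma\dist(\cdot,S)^2$ near $E$ for some $\gamma>0$. A point $x$ with $r=\dist(x,S)$ violates one of the $2N$ inequalities defining $S$ by at least $r/\sqrt{N}$, and that inequality is active at some $v\in E$. For $x$ in a bounded set, $w\in\partial f(x)$, and a fixed small $\theta>0$, convexity gives
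\begin{align*}
r\norm{w}\geq f(x)\geq\theta^{-1}f(v+\theta(x-v))\geq\gamma\theta r^2/N.
\end{align*}
Thus two vertices of the cube suffice for subdifferentials. For monotone operators all $2^N$ vertices are needed, by Corollary~\ref{cor:tests}(iii).
\end{enumerate}
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Metric subregularity of a maximally monotone operator propagates between zeros according to the normal directions that they share. We found the exact rule, described all possible failure sets in finite dimensions, and obtained the best constant comparing the moduli at relative interior zeros. As a consequence, we identified the bounded sets of zeros on which uniform subregularity guarantees linear convergence of \eqref{eq:GPPA} from every initial point.

Two questions are left open. First, Theorem~\ref{thm:locus} uses local compactness, and we do not know a description of the sets $\Sigma(A)$ in infinite dimensions. Second, Theorem~\ref{thm:harnack} is optimal for each pair of points, but it does not tell which functions on $\sri S$ have the form $\subreg(A;\cdot)$ with $A\in\MS$.

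\end{document}
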